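# A Sharp Width Limit for Gaussian Smoothing of Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Gaussian noise may replace uniform rounding noise at the input of a whole binary network. If $m\ge2$ sign units read an $n$-dimensional input, the worst-case error in total variation is of order $\min\{1,m/\sqrt n\}$, whatever layers follow. If layers of widths $m_1,\dots,m_r$ read the input through skip connections, $m$ is replaced by $\prod_k(m_k+1)$. The lower bound is attained by a network whose output no rounding error can change. The upper bound has no logarithmic loss and assumes nothing about correlations between the weight vectors. It also shows that non-adaptive monotonicity testing with two-sided error needs $\Omega(\sqrt n)$ queries, even for halfspaces.

## 1. Introduction

Rounding errors are bounded, but the noise used to model them is often Gaussian. Salishev, Makarov and Granichin (2026) justify this for one binary-weight unit: independent uniform residuals add up to an asymptotically normal perturbation of its preactivation. They use the Gaussian average of the network as a smooth surrogate, and note that for multilayer networks the support is mainly empirical. We find, up to absolute constants, how far their theorem extends from one unit to a network.

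The difficulty is that later layers see the joint law of the first-layer outputs. Limit theorems for polytopes allow very many units (Harsha, Klivans and Meka, 2012; Chernozhukov et al., 2026), but they control one sign pattern at a time, and there can be $2^m$ patterns. The entropic limit theorem of Bubeck and Ganguly (2018) controls all preactivations together, provided their span is incoherent with the coordinate axes. This already fails for two binary weight vectors that differ in one entry.

The closest results concern arbitrary functions of several halfspaces, for which Gopalan et al. (2010) proved a Berry–Esseen theorem. For binary weights, Chen, Servedio and Tan (2014) reached $m$ of order $n^{1/5}$, up to logarithms. Chen, De, Servedio and Tan (2015) reached $n^{1/2-c}$ for specially constructed pairs of laws, with a number of matching moments that grows as $c\to0$. Both papers sought lower bounds for monotonicity testing, and the second conjectured that $\Omega(\sqrt n)$ is the optimal one. The uniform and Gaussian laws share only their first three moments, so that argument does not cover rounding noise.

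This paper contributes the following.

- We prove the error bound $Cm/\sqrt n$ for networks of any depth, and its extension to skip connections (Theorem 3).
- We construct networks that attain the bound for every choice of widths with at least two units in total (Theorem 8).
- We deduce the lower bound $\Omega(\sqrt n)$ for non-adaptive two-sided monotonicity testing (Corollary 11). To our knowledge, the best earlier bounds are $\Omega(n^{1/2-c})$ for halfspaces (Chen et al., 2015) and $\sqrt n/\operatorname{polylog}n$ for general functions (Chen, Waingarten and Xie, 2017).

The proof replaces each sign unit by a sequential test that watches its preactivation in white noise. Most tests stop early, so together they learn little about any one input coordinate. Several ingredients are borrowed. Tests with curved boundaries are classical (Robbins, 1970), and the posterior martingales are those of stochastic localization (Eldan, 2013). Combining Fourier inversion with the Brascamp–Lieb inequality is Ball's (1989) method for sections of the cube.

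## 2. Model

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\operatorname{sign}(0)=1$. The vector $U$ is uniform on $[-\sqrt3,\sqrt3]^n$, the vector $G$ is standard Gaussian in $\mathbb R^n$, and $Z$ is a standard normal scalar.

A *binary network* has $r$ layers that read the input, of widths $m_1,\dots,m_r\ge1$. Unit $j$ outputs
$$\sigma_j(y)=\operatorname{sign}d_j(y),\qquad d_j(y)=w_j^\top y-\theta_j .$$
Here $w_j\in\{-1,1\}^n$ is fixed, and $\theta_j$ is any function of the outputs of earlier layers. The network computes $f=F(\sigma)$, where $\sigma=(\sigma_j)$ and $F$ is arbitrary. Put
$$m=\sum_k m_k,\qquad N=\prod_k(m_k+1).$$
A feedforward network of any depth whose first layer consists of binary sign units has $r=1$ and $N=m+1$, since its other layers are part of $F$.

As in Salishev et al. (2026), the rounding error $\delta$ has independent coordinates, uniform on $[-\Delta/2,\Delta/2]$. The surrogate is $g(x,s)=\mathbb E f(x+\sqrt s\,G)$ with $s=\Delta^2/12$. The substitution $y\mapsto x+\sqrt s\,y$ only changes the thresholds, so we take $x=0$ and $s=1$. The largest error $|\mathbb Ef(x+\delta)-g(x,s)|$ over readouts $F$ with values in $[0,1]$ is then
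$$D(\sigma)=d_{\rm TV}\bigl(\sigma(U),\sigma(G)\bigr).$$

**Definition 1.** A *sign sequence* is a list of units $\sigma_j=\operatorname{sign}d_j$, $j\le m$, in which both $w_j\in[-1,1]^n$ and $\theta_j$ may depend on $\sigma_1,\dots,\sigma_{j-1}$. It has *margin constant* $\varepsilon$ if
$$\sum_{j=1}^m\mathbb P\bigl(|d_j(G)|\le u\bigr)\le\varepsilon u\qquad\text{for all }u\ge1. \tag{1}$$

This condition involves only the Gaussian model.

**Lemma 2.** (a) A binary network has margin constant $(N-1)/\sqrt n$.

(b) If the weights $w_j\in\{-1,1\}^n$ may also depend on the outputs of earlier layers, then $C\prod_k(2m_k+1)/\sqrt n$ is a margin constant.

*Proof.* Let unit $j$ lie in layer $k$.

(a) Put $N_k=\prod_{l\le k}(m_l+1)$ and fix a line parallel to $w_j$. On an interval where the outputs of layers before $l$ are constant, each unit of layer $l$ switches at most once. So the line splits into at most $N_{k-1}$ intervals on which $\theta_j$ is constant. On each of them, $\{|d_j|\le u\}$ has length at most $2u/\sqrt n$. The conditional density of $G$ on the line is at most $1/2$, so
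$$\mathbb P(|d_j(G)|\le u)\le N_{k-1}u/\sqrt n.$$
Finally, $\sum_km_kN_{k-1}=N-1$.

(b) We use the rotation argument of Kane (2011). Now put $N_k=\prod_{l\le k}(2m_l+1)$. It suffices to prove $\mathbb P(|d_j(G)|\le u)\le CN_{k-1}u/\sqrt n$ for $u\le\sqrt n$. Let $L=\lfloor\sqrt n/u\rfloor$, $h=1/L$ and $\Gamma(t)=G\cos t+G'\sin t$, where $G'$ is an independent copy of $G$. Let $\lambda$ list the outputs of unit $j$ and of all layers before $k$.

Almost surely, each of the finitely many possible hyperplanes meets $\Gamma$ at most twice on $[0,1]$. Hence $\lambda(\Gamma(t))$ changes at no more than $3N_{k-1}$ points. By stationarity,
$$\mathbb P\bigl(\lambda(G)\ne\lambda(\Gamma(h))\bigr)\le3N_{k-1}/L.$$

Let $(w,\theta)$ be the parameters of unit $j$ at the input $G$. Then
$$w^\top\Gamma(h)-\theta=d_j(G)-(1-\cos h)\,w^\top G+(\sin h)\,w^\top G'.$$
Suppose that $|d_j(G)|\le u$ and $|w^\top G|\le L\sqrt n$. The first two terms then have total size at most $\frac32h\sqrt n\le2\sqrt n\sin h$. Given $G$, the left side therefore has sign $-\sigma_j(G)$ with probability at least $\mathbb P(Z>2)$, and this forces $\lambda(G)\ne\lambda(\Gamma(h))$.

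The vector $w$ takes at most $2^{N_{k-1}}$ values, so $\mathbb E|w^\top G|\le C\sqrt{nN_{k-1}}$. Markov's inequality now gives $\mathbb P(|d_j(G)|\le u)\le CN_{k-1}/L$, as required. ∎

## 3. Main Result

**Theorem 3.** Every sign sequence with margin constant $\varepsilon$ satisfies
$$D(\sigma)\le C\varepsilon. \tag{2}$$
For $n\ge2$ and any widths with $m\ge2$, the supremum over binary networks of these widths satisfies
$$c\min\Bigl\{1,\frac N{\sqrt n}\Bigr\}\le\sup_\sigma D(\sigma)\le C\min\Bigl\{1,\frac N{\sqrt n}\Bigr\}. \tag{3}$$

The upper bound in (3) follows from (2) and Lemma 2, and the lower bound is Theorem 8. We prove (2) after three lemmas.

For a positive semidefinite matrix $H$ and $b\in\mathbb R^n$, define
$$R(H,b)=\frac{\mathbb E\exp(b^\top U-\frac12U^\top HU)}{\mathbb E\exp(b^\top G-\frac12G^\top HG)},$$
$$\mu=(I+H)^{-1}b,\qquad P=I-(I+H)^{-1},\qquad p_i=P_{ii},$$
$$M=\sum_i(\mu_i^4-6p_i\mu_i^2+3p_i^2),\qquad A=\sum_ip_i^3,\qquad S=A+\sum_i\mu_i^6 .$$

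**Lemma 4.** There is an absolute $c_1\in(0,1]$ such that $S\le c_1$ implies
$$\log R(H,b)\le-M/20+CS.$$

*Proof.* Let
$$\chi(z)=\mathbb Ee^{zU_1}=\frac{\sinh(\sqrt3z)}{\sqrt3z},\qquad\psi(z)=\chi(z)e^{-z^2/2}.$$
Near zero, $\log\psi(z)=-z^4/20+O(|z|^6)$.

Since $b=\mu+H\mu$, the function $\exp(b^\top y-\frac12y^\top Hy)$ is a constant multiple of
$$e^{\mu^\top y-\frac12(y-\mu)^\top H(y-\mu)}=e^{\mu^\top y}\,\mathbb Ee^{\mathrm i\zeta^\top(y-\mu)},\qquad\zeta\sim\mathcal N(0,H).$$
The mean of this expression at $y=U$ is
$$e^{|\mu|^2/2}\,\mathbb E\Bigl[e^{-|\zeta|^2/2}\prod_i\psi(\mu_i+\mathrm i\zeta_i)\Bigr].$$
At $y=G$ the same formula holds with $1$ in place of $\psi$. Reweighting $\mathcal N(0,H)$ by $e^{-|\zeta|^2/2}$ gives $\mathcal N(0,P)$, so
$$R=\mathbb E\prod_i\psi(\mu_i+\mathrm i\xi_i),\qquad\xi\sim\mathcal N(0,P).$$

The geometric Brascamp–Lieb inequality (Ball, 1989) has the following Gaussian form. If unit vectors $u_i$ and numbers $\alpha_i>0$ satisfy $\sum\alpha_iu_iu_i^\top=I$, then for $F_i\ge0$,
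$$\mathbb E\prod_iF_i(u_i^\top G)\le\prod_i\bigl(\mathbb EF_i(Z)^{1/\alpha_i}\bigr)^{\alpha_i}.$$
Adding factors $F_i=1$ extends it to $\sum\alpha_iu_iu_i^\top\preceq I$. We apply it with $\sqrt{\alpha_i}\,u_i=P^{1/2}e_i$, so that $\alpha_i=p_i$ and the sum is $P\preceq I$. This gives
$$R\le\prod_i\Bigl(\mathbb E\,|\psi(\mu_i+\mathrm i\sqrt{p_i}\,Z)|^{1/p_i}\Bigr)^{p_i}, \tag{4}$$
where a factor with $p_i=0$ means $\psi(\mu_i)$.

Consider one factor with $p_i>0$ and drop the index. Put
$$\Lambda(\xi)=\log|\psi(\mu+\mathrm i\xi)|-\log\psi(\mu).$$
The Taylor coefficients of $\log\psi$ are real, so there is no term linear in $\xi$. For a small absolute $\delta_0$ and $|\mu|,|\xi|\le\delta_0$, we get
$$\Lambda(\xi)=\frac{6\mu^2\xi^2-\xi^4}{20}+O\bigl(\xi^2(\mu^2+\xi^2)^2\bigr),\qquad|\Lambda(\xi)|\le\frac{\xi^2}4 .$$
Take $\xi=\sqrt p\,Z$. We use $e^t\le1+t+t^2e^{|t|}$, the finiteness of $\mathbb EZ^8e^{Z^2/4}$, and the bound $\mathbb E[pZ^4;|\xi|>\delta_0]\le Cp^2$. Together they give
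$$\mathbb E\bigl[e^{\Lambda(\xi)/p};|\xi|\le\delta_0\bigr]\le1+\frac{6\mu^2-3p}{20}+C(\mu^2+p)^2. \tag{5}$$

For the remaining range, use $|\sinh(a+\mathrm ia')|^2=\sinh^2a+\sin^2a'$. When $3\mu^2\le1$,
$$\Bigl|\frac{\chi(\mu+\mathrm i\xi)}{\chi(\mu)}\Bigr|^2\le\frac{3\mu^2+\sin^2(\sqrt3\xi)}{3\mu^2+3\xi^2}\le\frac{1+\sin^2(\sqrt3\xi)}{1+3\xi^2}=:Q(\xi).$$
The function $Q$ is integrable, and its supremum over $|\xi|\ge\delta_0$ is less than $1$. The Gaussian density of $\xi$ cancels the factor $e^{\xi^2/(2p)}$ in $e^{\Lambda/p}$. Hence, for $p\le1/2$,
$$\mathbb E\bigl[e^{\Lambda(\xi)/p};|\xi|>\delta_0\bigr]\le\frac1{\sqrt{2\pi p}}\int_{|\xi|>\delta_0}Q(\xi)^{1/(2p)}\,d\xi\le Cp^2. \tag{6}$$

By (5) and (6), the logarithm of the factor in (4) is at most
$$\log\psi(\mu)+\frac{6p\mu^2-3p^2}{20}+Cp(\mu^2+p)^2\le-\frac{\mu^4-6p\mu^2+3p^2}{20}+C(\mu^6+p^3).$$
This also holds for $p=0$. For small $c_1$ it applies to every coordinate, and summing proves the lemma. ∎

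A *measurement scheme* observes an input $y$ through a scalar record
$$dY_t=v_t^\top y\,dt+dB_t,\qquad0\le t\le m.$$
Here $B$ is a Brownian motion independent of $y$, and $v_t\in\mathbb R^n$ is bounded and predictable for the completed filtration $(\mathcal F_t)$ of the record. Let $\mathbb P_U$ and $\mathbb P_G$ be the laws of the record for $y=U$ and $y=G$. Put
$$H_t=\int_0^tv_\tau v_\tau^\top d\tau,\qquad b_t=\int_0^tv_\tau\,dY_\tau,$$
and define $R_t,\mu_t,P_t,M_t,A_t,S_t$ from $(H_t,b_t)$.

**Lemma 5.** Every measurement scheme satisfies
$$d_{\rm TV}(\mathbb P_U,\mathbb P_G)\le C\,\mathbb E_G\sqrt{\min\{1,A_m\}}.$$

*Proof.* By Girsanov's theorem, the record with input $y$ has density $\exp(b_t^\top y-\frac12y^\top H_ty)$ on $\mathcal F_t$ with respect to Wiener measure. So the continuous process $R_t$ is the density of $\mathbb P_U$ with respect to $\mathbb P_G$ on $\mathcal F_t$.

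We work under $\mathbb P_G$. Bayes' formula gives $\mu_t=\mathbb E[G\mid\mathcal F_t]$. Thus $\mu_t$ is a continuous martingale starting at zero, with
$$d\langle\mu\rangle_t=(I+H_t)^{-1}v_tv_t^\top(I+H_t)^{-1}dt=dP_t .$$
In particular, $A_t$ is nondecreasing.

Let $V_t=M_t^2+S_t$. Let $\rho$ be the first time at which $V_t=c_1$, or $m$ if there is none. Lemma 4 gives $R_\rho\le1+C\sqrt{V_\rho}$. Outside the event $E_0=\{V_\rho=c_1\}$ we have $\rho=m$. Hence every $E\in\mathcal F_m$ satisfies
$$\mathbb P_U(E)\le\mathbb E[R_\rho;E\setminus E_0]+\mathbb E[R_\rho;E_0]\le\mathbb P_G(E)+C\,\mathbb E\sqrt{V_\rho}. \tag{7}$$

We claim that $\mathbb EV_\tau\le C\,\mathbb EA_\tau$ for every stopping time $\tau\le\rho$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\mu_{\tau,i}^6\le C\,\mathbb Ep_{\tau,i}^3$, so $\mathbb ES_\tau\le C\,\mathbb EA_\tau$.

To bound $M$, let $a_t$ be the vector with coordinates $\mu_{t,i}^3-3p_{t,i}\mu_{t,i}$. By Itô's formula, $a$ and $M$ are local martingales and $dM=4a^\top d\mu$. Both are bounded up to time $\rho$. Since $0\preceq I-P_t\preceq I$, Itô's formula also gives
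$$\begin{aligned}0\le\mathbb E\,a_\tau^\top(I-P_\tau)a_\tau&=\mathbb E\int_0^\tau\operatorname{tr}\bigl((I-P)\,d\langle a\rangle\bigr)-\mathbb E\int_0^\tau a^\top dP\,a\\&\le\mathbb E|a_\tau|^2-\tfrac1{16}\mathbb EM_\tau^2 .\end{aligned}$$
As $|a_\tau|^2\le CS_\tau$, the claim follows.

Lenglart's inequality (Revuz and Yor, 1999, Proposition IV.4.7) concerns continuous nonnegative adapted processes $V,A'$ starting at zero, with $A'$ nondecreasing. It states that if $\mathbb EV_\tau\le\mathbb EA'_\tau$ at all bounded stopping times, then $\mathbb E\sup_t\sqrt{V_t}\le3\,\mathbb E\sqrt{A'_\infty}$. For our processes stopped at $\rho$, it gives $\mathbb E\sqrt{V_\rho}\le C\,\mathbb E\sqrt{A_\rho}$. Since $A_\rho\le\min\{1,A_m\}$, the lemma follows from (7). ∎

The *test* of a number $d$ observes $X(t)=td+B(t)$. It stops at the first time $T\in(0,1]$ with $|X(T)|\ge T^{2/5}$, or at $T=1$ if there is none. The law of the iterated logarithm shows that $T$ is well defined and positive almost surely. The test reports $\operatorname{sign}X(T)$, and it *errs* if this differs from $\operatorname{sign}d$. By construction,
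$$T>t\quad\Longrightarrow\quad|d|\le t^{-3/5}+|B(t)|/t. \tag{8}$$

**Lemma 6.** For every $d$, the test errs with probability at most $C\,\mathbb ET$.

*Proof.* Let $\Xi=\sup_{0<t\le1}(|B(t)|-t^{2/5})_+/t$ and $B^*=\max_{t\le1}|B(t)|$. Splitting $(0,1]$ dyadically and using Brownian scaling, we get
$$\mathbb E\Xi^2\le4\sum_{k\ge0}2^k\,\mathbb E\bigl(B^*-2^{k/10-2/5}\bigr)_+^2<\infty.$$
If the test errs, then $|B(T)|=T|d|+|X(T)|$. This gives $|d|\le\Xi$ when the boundary is hit, and $|d|\le|B(1)|\le\Xi+1$ otherwise. So the error probability is at most $C\min\{1,d^{-2}\}$.

By the law of the iterated logarithm, there is $t_1\in(0,1]$ such that, with probability at least $1/2$, $|B(t)|<t^{2/5}/2$ for all $t\in(0,t_1]$. For $t\le\min\{t_1,1/(4d^2)\}$ we also have $t|d|\le t^{2/5}/2$. Hence $\mathbb ET\ge\frac12\min\{t_1,1/(4d^2)\}$. ∎

*Proof of (2).* Take independent Brownian motions $B_1,\dots,B_m$, independent of the input $y$, and test the units in order. At stage $j$, compute $(w_j,\theta_j)$ from the earlier *reports*, and test $w_j^\top y-\theta_j$ using $B_j$. Let $\hat\sigma_j$ be the report, $T_j$ the duration, and $\Theta_j=T_1+\dots+T_j$.

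Each threshold is known when its test begins, so observing the test process is equivalent to observing $t\,w_j^\top y+B_j(t)$. Placed end to end, the tests therefore form a measurement scheme, with $v_t=w_j$ during stage $j$ and $v_t=0$ after time $\Theta_m$. Both $\hat\sigma$ and $\Theta_m$ are functions of the record, and
$$H_m=\sum_jT_jw_jw_j^\top .$$

*Step 1: the tests are short and correct for Gaussian input.* Let $y=G$. The *ideal* test $j$ uses the same $B_j$ but the true preactivation $d_j(G)$. Let $T_j^*$ be its duration, and put $\eta(t)=\sum_j\min\{t,T_j^*\}$. By (8), independence and (1),
$$\sum_j\mathbb P(T_j^*>t)\le\varepsilon\bigl(t^{-3/5}+t^{-1/2}\,\mathbb E|Z|\bigr)\le2\varepsilon t^{-3/5}.$$
Integration gives
$$\mathbb E\eta(t)\le5\varepsilon t^{2/5},\qquad0<t\le1. \tag{9}$$
Let $\Omega_0$ be the event that no ideal test errs. Lemma 6 gives
$$\mathbb P(\Omega_0^c)\le C\,\mathbb E\eta(1)\le C\varepsilon. \tag{10}$$
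On $\Omega_0$, induction on $j$ shows that the actual and ideal tests coincide. In particular, $\hat\sigma=\sigma(G)$ and $T_j=T_j^*$ there.

*Step 2: the two laws of the record are close.* Fix an outcome in $\Omega_0$. To bound $A_m$, we rebuild $H_m$ as though all tests had run at once:
$$\tilde H(t)=\sum_j\min\{t,T_j\}\,w_jw_j^\top,\qquad\tilde P(t)=I-(I+\tilde H(t))^{-1}.$$
Since $\tilde P\preceq\tilde H$ and $w_j\in[-1,1]^n$, we have $\tilde P_{ii}(t)\le\eta(t)$.

If $T_j>t$, then $\tilde H(t)\succeq tw_jw_j^\top$, and hence $w_j^\top(I+\tilde H(t))^{-1}w_j\le1/t$. There are at most $\eta(t)/t$ such indices. So, for all but finitely many $t$, the derivative $\tilde P'(t)$ is positive semidefinite and
$$\operatorname{tr}\tilde P'(t)=\sum_{j:T_j>t}w_j^\top(I+\tilde H(t))^{-2}w_j\le\frac{\eta(t)}{t^2}.$$
It follows that
$$A_m=3\int_0^1\sum_i\tilde P_{ii}(t)^2\,\tilde P_{ii}'(t)\,dt\le3\int_0^1\frac{\eta(t)^3}{t^2}\,dt\le3\sum_{k\ge0}2^k\eta(2^{-k})^3 .$$
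On $\Omega_0$ we therefore have
$$\sqrt{\min\{1,A_m\}}\le A_m^{1/3}\le2\sum_{k\ge0}2^{k/3}\eta(2^{-k}).$$
By (9), the right side has mean at most $10\varepsilon\sum_k2^{-k/15}$. Lemma 5 and (10) now give
$$d_{\rm TV}(\mathbb P_U,\mathbb P_G)\le C\varepsilon. \tag{11}$$

*Step 3: the tests are also correct for uniform input.* Let $y=U$. If no actual test errs, then $\hat\sigma=\sigma(U)$. Apply Lemma 6 to test $j$, conditionally on $U$ and the earlier tests. Since each $T_j\le1$,
$$\mathbb P\bigl(\hat\sigma\ne\sigma(U)\bigr)\le\mathbb P_U(\Theta_m>1)+C\,\mathbb E_U\sum_jT_j\mathbf 1\{\Theta_{j-1}\le1\}\le C\,\mathbb E_U\min\{2,\Theta_m\}.$$
The last expectation is that of a bounded function of the record. By (9), (10) and (11), it is at most
$$\mathbb E\eta(1)+2\,\mathbb P(\Omega_0^c)+2\,d_{\rm TV}(\mathbb P_U,\mathbb P_G)\le C\varepsilon.$$

Under either input, then, $\hat\sigma$ equals $\sigma$ except with probability $C\varepsilon$. The two laws of $\hat\sigma$ differ by at most $C\varepsilon$, by (11). The triangle inequality proves (2). ∎

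**Remark 7.** The upper bound does not require binary weights. For one layer with nonzero real weight vectors, rescale each $w_j$ to have maximum norm one. Then (2) gives
$$D(\sigma)\le C\sum_j\frac{\|w_j\|_\infty}{\|w_j\|_2}.$$

## 4. Examples

### 4.1 Networks that attain the bound

Two preactivations can differ by twice a single input coordinate, and that coordinate is not averaged with any other. Enough thresholds can detect this difference.

**Theorem 8.** Let $n\ge2$, and fix widths with $m\ge2$. Some binary network of these widths, with output $f\in\{0,1\}$, satisfies
$$f=0\ \text{ on }[-\sqrt3,\sqrt3]^n,\qquad\mathbb Ef(G)\ge c\min\{1,N/\sqrt n\}.$$

*Proof.* We use only the two binary linear forms $z=\sum_iy_i$ and $z'=z-2y_1$. Put $K=\prod_{k<r}(m_k+1)$ and $\ell=\max\{1,\lfloor m_r/2\rfloor\}$. Let $\nu$ be the number of points among $\ell,2\ell,\dots,(K-1)\ell$ that are at most $z$. The first $r-1$ layers compute $\nu$, with layer $k$ splitting the remaining candidates into $m_k+1$ equal groups. If $r=1$, then $\nu=0$.

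Suppose first that $m_r\ge2$. For each integer $a\in[\nu\ell,\nu\ell+\ell)$, the last layer compares $z$ with $a$ and $z'$ with $a-4$. Set $f=1$ exactly when $z\ge a$ and $z'<a-4$ for some such $a$. Let $J=[0,K\ell)$.

Suppose next that $m_r=1$, so that $K\ge2$. The last unit compares $z'$ with $\nu-4$. Set $f=1$ exactly when $\nu\ge1$ and $z'<\nu-4$, and note that $\nu\ge1$ implies $z\ge\nu$. Let $J=[1,K)$.

In both cases, $f=1$ forces $z-z'>4$, that is, $y_1>2$. So $f$ vanishes on the cube. Conversely, if $y_1\ge3$ and $z\in J$, then $z'\le z-6<\lfloor z\rfloor-4$, and $f=1$.

The interval $J$ starts at $0$ or $1$ and has length at least $N/4$. Given $G_1\in[3,4]$, the sum $z$ has law $\mathcal N(G_1,n-1)$. It therefore falls in $J$ with probability at least $c\min\{1,N/\sqrt n\}$. ∎

**Remark 9.** For $r=1$, this network is a thresholded two-layer perceptron with binary weights in both layers:
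$$f=\mathbf 1\Bigl\{\sum_{a=0}^{\ell-1}\bigl(\operatorname{sign}(z-a)-\operatorname{sign}(z'-a+4)\bigr)>0\Bigr\}.$$
Indeed, all terms are nonpositive when $y_1\le2$ and nonnegative when $y_1\ge2$.

If $m/\sqrt n\to\infty$, the error can tend to $1$. Choose $L\le n$ with $L\to\infty$ and $m/(L\sqrt n)\to\infty$. Take the largest $\ell$ with $(L+1)(2\ell+1)\le m$. Use the same construction with all the forms $z-2y_i$, $i\le L$, and all integers $|a|\le\ell$. Then $f$ still vanishes on the cube. It equals $1$ whenever $|z|\le\ell$ and $\max_{i\le L}y_i\ge3$, and this event has Gaussian probability tending to $1$.

### 4.2 Low-bit and ReLU activations

**Corollary 10.** Let $n\ge2$, and let a first layer have $m\ge2$ binary-weight units whose activations are step functions with at most $2^b-1$ jumps, where $b\ge1$. The worst-case total variation error over such layers is of order $\min\{1,m2^b/\sqrt n\}$. For ReLU activations, two units can give an error of at least $c$ for every $n$.

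*Proof.* Each step unit is almost everywhere a function of $2^b-1$ sign units, so Theorem 3 gives the upper bound. Conversely, $\lfloor m/2\rfloor$ strictly increasing staircases determine the comparisons of $z$ with $(2^b-1)\lfloor m/2\rfloor$ consecutive integers. Another $\lfloor m/2\rfloor$ do the same for $z'$. These are the comparisons used in Theorem 8, which gives the lower bound.

For ReLU, the event $\max\{z,0\}-\max\{z',0\}>4$ is impossible on the cube. It contains $\{3\le y_1\le4,\ z'\ge0\}$, which has Gaussian probability at least $c$. ∎

### 4.3 Testing monotonicity of halfspaces

A function $h:\{-1,1\}^n\to\{-1,1\}$ is *$\kappa$-far from monotone* if it differs from every monotone Boolean function on at least a $\kappa$ fraction of the points. Following Chen, Servedio and Tan (2014), we compare two random halfspaces whose coefficients have matching moments.

**Corollary 11.** There is an absolute $\kappa>0$ such that the following holds for large $n$. Suppose a randomized algorithm makes $r$ rounds of at most $q$ queries each. Suppose it accepts each monotone halfspace, and rejects each halfspace that is $\kappa$-far from monotone, with probability at least $2/3$. Then
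$$(2q+1)^r\ge c\sqrt n.$$
In particular, a non-adaptive algorithm needs $\Omega(\sqrt n)$ queries.

*Proof.* Let $h_y(w)=\operatorname{sign}\sum_i(\sqrt3+y_i)w_i$. The function $h_U$ has nonnegative coefficients, so it is monotone.

To see that $h_G$ is far from monotone, put $a_i=\sqrt3+G_i$ and $\beta^2=\mathbb E\min\{a_1,0\}^2>0$. For uniform $w$, let $W_-$ and $W_+$ be the sums of $a_iw_i/\sqrt n$ over the negative and the positive $a_i$. For almost every sequence $(a_i)$, the strong law and Lindeberg's theorem show that $(W_-,W_+)$ converges to independent centered normals with variances $\beta^2$ and $4-\beta^2$. The second moments converge too, so
$$\mathbb E_w[h_GW_-]\to\beta^2/\sqrt{2\pi}.$$
Every monotone $\varphi$ has $\mathbb E_w[\varphi w_i]\ge0$, and thus $\mathbb E_w[\varphi W_-]\le0$. The Cauchy–Schwarz inequality gives, uniformly in $\varphi$,
$$\frac{\beta^2}{\sqrt{2\pi}}-o(1)\le\mathbb E_w[(h_G-\varphi)W_-]\le2(\beta+o(1))\sqrt{\mathbb P_w(h_G\ne\varphi)}.$$
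So $h_G$ is $\kappa$-far from monotone with probability $1-o(1)$, where $\kappa=\beta^2/(16\pi)$.

The algorithm therefore distinguishes $h_U$ from $h_G$ with advantage at least $1/3-o(1)$, and so does some fixing of its random choices. A query at $w$ is a sign unit in $y$, with weight vector $w$ and threshold $-\sqrt3\sum_iw_i$. Lemma 2(b) and (2) bound the advantage by $C(2q+1)^r/\sqrt n$. ∎

For $r=1$, the bound matches the tester of Khot, Minzer and Safra (2018) up to logarithmic factors. For fixed $r\ge2$, its interest is that it holds for halfspaces. Stronger bounds are known for general functions (M. Chen et al., 2025).

## 5. Conclusion

The Gaussian approximation for one unit extends to all feedforward binary sign networks of first-layer width $m$ exactly when $m=o(\sqrt n)$. Depth does not affect this limit unless later layers read the input again. With a fixed number $r$ of such layers, all of the same width, the critical width falls to $n^{1/(2r)}$. Each extra activation bit costs about as much as doubling the width.

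These are worst-case statements within the independent uniform noise model, and the constants have not been optimized. A wider network may still be well approximated at a given input. Condition (1) is a sufficient condition for this, and it involves only the Gaussian model.

## References

Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* arXiv:1509.03258.

Chen, M., Chen, X., Cui, H., Pires, W. and Stockwell, J. (2025). Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. arXiv:2511.04558.

Chen, X., De, A., Servedio, R. A. and Tan, L.-Y. (2015). Boolean function monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries. *STOC*. arXiv:1412.5657.

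Chen, X., Servedio, R. A. and Tan, L.-Y. (2014). New algorithms and lower bounds for monotonicity testing. *FOCS*. arXiv:1412.5655.

Chen, X., Waingarten, E. and Xie, J. (2017). Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. *STOC*. arXiv:1702.06997.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 532–569.

Gopalan, P., O'Donnell, R., Wu, Y. and Zuckerman, D. (2010). Fooling functions of halfspaces under product distributions. *CCC*. arXiv:1001.1593.

Harsha, P., Klivans, A. and Meka, R. (2012). An invariance principle for polytopes. *J. ACM* 59. arXiv:0912.4884.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 389–412.

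Khot, S., Minzer, D. and Safra, M. (2018). On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.* 47, 2238–2276.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Salishev, S., Makarov, A. and Granichin, O. (2026). Local stability and Gaussian smoothing of quantized neural networks. arXiv preprint, July 2026; accepted to IFAC.
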